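# Identifying the innovation distribution with the artificial jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** The artificial delete-$d$ jackknife ranks time-series models by the squared error of their point forecasts, after part of the data is replaced with missing values. Given the complete past, this loss cannot separate models that differ only in the distribution of their innovations. This paper shows that the deletion step removes the limitation. Consider any scalar ARMA process that is not a finite autoregression, or almost any vector ARMA process with a moving average part. Within a nonparametric class of smooth densities, the limiting error is minimised only by the true dynamics and the true innovation density. The sole exception is the scale of a Gaussian density. A second result covers autoregressions and dependent innovations: outside an explicit set of degenerate dynamics, linear forecasts minimise the error if and only if the data are Gaussian.

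## 1. Introduction

Some hyperparameters describe the shocks of a forecasting model. Examples are the degrees of freedom of a Student $t$ density, the number of components in a Gaussian mixture and the shrinkage applied to an innovation covariance. Once the coefficients of a causal and invertible linear model are fixed, all these choices give the same conditional mean. Squared forecast errors depend on a model only through that mean (Gneiting, 2011). Such choices are therefore normally assessed by scoring entire predictive distributions (Gneiting and Raftery, 2007).

Pellegrino (2020) proposed a criterion based on point forecasts alone. His artificial delete-$d$ jackknife turns $d$ entries of the sample into missing values, computes the pseudo out-of-sample squared error, and averages over the choice of entries. A model has to integrate out the deleted entries, and the result depends on the distribution of its shocks. This paper asks how much of that distribution the criterion identifies.

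It is known that corrupting data can make square loss more informative. When Gaussian noise is added, the optimal denoiser reveals the score of the noisy density (Efron, 2011; Vincent, 2011). Deletion offers no comparable identity, since it injects no noise of known form. The closest results are those of Liu et al. (2022), who study when conditional means of masked observations identify the parameters of two families of hidden Markov models.

An older literature asks when conditional means are linear. For independent shocks, Kagan, Linnik and Rao (1973) characterise the Gaussian law by the linearity of the Pitman estimator. Shepp, Slepian and Wyner (1980), Rosenblatt (1995) and Cambanis and Fakhre-Zakeri (1996) study related prediction problems for linear processes. Without independence, Hardin (1982) requires linear regressions on all linear combinations of the data, while Bryc and Plucińska (1985) also require constant conditional variances. Bryc (2001) shows that non-Gaussian sequences with first-order autoregressive correlations can have linear two-sided regressions. These results separate Gaussian laws from the rest, but do not separate two non-Gaussian laws from each other.

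The main result of this paper, Proposition 2, does so. Under a generic memory condition, the artificial jackknife error is a strictly proper criterion for the whole innovation density, up to the scale of a Gaussian. Heavy tails are allowed. The reason is that a deleted value enters later innovations with geometrically decaying weights. Each distant observation tilts its conditional distribution slightly, and the response of the forecast reveals a derivative of the log-density up to a constant factor. A second-order expansion shows that this factor is one unless the density is Gaussian. An expansion to all orders then recovers the remaining derivatives.

The second result, Proposition 4, concerns the linear forecasts produced by the Kalman filter. It needs no density, no independence and no assumption on conditional variances, and it applies to finite autoregressions. To my knowledge, both results are new.

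## 2. Methodology

### 2.1. Foundations

This subsection describes the data and the criterion.

**Assumption 1 (Data).** The $\mathbb R^n$-valued process $(Y_t)_{t\in\mathbb Z}$ is strictly stationary with zero mean and finite variance, and every positive power of its shift is ergodic. It is purely non-deterministic, with Wold representation $Y_t=\sum_{j\ge0}\Psi_jV_{t-j}$, where $\Psi_0=I$ and $\Sigma=\operatorname{var}(V_t)$ is positive definite.

Let $A(z)=\sum_{j\ge0}A_jz^j$ be the formal inverse of $\sum_j\Psi_jz^j$, and let $a_{ij}$ be the $i$-th column of $A_j$. Thus $-A_1,-A_2,\ldots$ are the autoregressive coefficients.

**Definition 1 (Candidate).** Let $\mathscr W_\ell=\{1,\ldots,n\}\times\{-\ell,\ldots,-1\}$. A candidate with window $\ell$ is a family $g$ of measurable maps $g_S:\mathbb R^S\to\mathbb R^n$, indexed by $S\subseteq\mathscr W_\ell$. It forecasts $Y_0$ by $g_S(Y_S)$ when the retained entries are those in $S$. Other dates are treated by shifting time.

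**Definition 2 (Artificial jackknife error).** Delete $d$ of the $nT$ entries of $Y_1,\ldots,Y_T$, let $\hat Y_t$ be the resulting forecasts, and compute
$$\frac1{T-t_0}\sum_{t=t_0+1}^T\ \sum_{i:\,(i,t)\text{ retained}}w_i\,(Y_{i,t}-\hat Y_{i,t})^2 .$$
The artificial jackknife error is the average of this quantity over all $\binom{nT}{d}$ deletions.

**Assumption 2 (Design).** The weights $w_i$ are positive and $t_0\ge\ell$. As $T\to\infty$, $T-t_0\to\infty$ and $d/(nT)\to\delta\in(0,1)$.

*Remark.* The simulations in Pellegrino (2020) use $d/(nT)=0.1$ and $t_0=T/2$.

### 2.2. The limiting error

Write $\|v\|_w^2=\sum_iw_iv_i^2$. From now on, an expectation involving $S$ treats it as a random set, independent of the data, that contains each entry independently with probability $1-\delta$.

**Proposition 1.** *Under Assumptions 1 and 2, the artificial jackknife error of $g$ converges in probability to*
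$$err_\delta(g)=(1-\delta)\,\mathbb E\|Y_0-g_S(Y_S)\|_w^2\in[0,\infty].$$

*Proof.* Fix a target entry and a pattern $S$ in its window. The share of deletions that retain the target and produce $S$ is the same for all targets, and tends to $(1-\delta)^{|S|+1}\delta^{n\ell-|S|}$. There are finitely many patterns. Apply stationarity and the ergodic theorem to the time average of the squared errors for each of them. ∎

The limit is minimised by $g^*_S=\mathbb E[Y_0\mid Y_S]$. The excess over this minimum is
$$\operatorname{gap}_\ell(g)=(1-\delta)\,\mathbb E\|g_S(Y_S)-g_S^*(Y_S)\|_w^2 .\tag{1}$$
The results below bound this gap away from zero uniformly over long windows, so they are not effects of truncating the past.

*Remark.* Coefficients may also be re-estimated on each subsample. Suppose the resulting forecasts approach those of a fixed candidate, in the averaged square distance of Definition 2. Then the limit is unchanged, by Minkowski's inequality.

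### 2.3. Identification and hyperparameter selection

**Definition 3 (Regular model).** A regular model is a causal and invertible VARMA
$$Y_t=\Pi_1Y_{t-1}+\dots+\Pi_qY_{t-q}+\Xi_1V_{t-1}+\dots+\Xi_rV_{t-r}+V_t\tag{2}$$
with i.i.d. innovations. Their density $\varphi$ is infinitely differentiable, has zero mean and finite variance, and satisfies
$$C^{-1}e^{-C|v|^2}\le\varphi(v)\le C(1+|v|)^{-n-2}$$
for some $C$. The candidate of the model consists of the conditional means under its stationary law.

*Remark.* The class includes centred finite Gaussian mixtures and multivariate Student $t$ densities with more than two degrees of freedom.

**Assumption 3 (Memory).** There is a series $i$ such that, for every $J$, no non-zero homogeneous cubic polynomial on $\mathbb R^n$ vanishes at all the vectors $a_{ij}$ with $j\ge J$.

*Remark.* For $n=1$, this says exactly that the process is not a finite autoregression. Section 3.1 shows that it holds for almost all coefficients whenever $r\ge1$.

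**Proposition 2.** *Let the data follow a regular model with coefficients $A(z)$ and density $\varphi$, and let Assumptions 2 and 3 hold. Let $\tilde g$ be the candidate of any regular model, with coefficients $\tilde A(z)$ and density $\tilde\varphi$. Then*
$$\liminf_{\ell\to\infty}\operatorname{gap}_\ell(\tilde g)>0,$$
*unless $\tilde A=A$ and either $\tilde\varphi=\varphi$ or the two densities are Gaussian with proportional covariances. In those cases the gap is zero for every $\ell$.*

*Proof.* See Appendix A. ∎

**Corollary 3.** *Under the same assumptions, take a finite grid of regular models that contains the true one. For every sufficiently large $\ell$, with probability tending to one, the artificial jackknife selects a model with the true dynamics and the true innovation density, up to scale if that density is Gaussian.*

*Proof.* By Propositions 1 and 2, every other model in the grid has a strictly larger limiting error. ∎

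### 2.4. Linear forecasts and dependent innovations

This subsection returns to the generality of Assumption 1. Let $g^{lin}$ be the candidate made of the linear projections under the true autocovariances.

**Definition 4 (Plain series).** Series $i$ is plain, with successor $l$, if two conditions hold. The $i$-th column of $A(z)-I$ has exactly one non-zero scalar coefficient, which lies in row $l$. Moreover, $V_{l,t}$ is uncorrelated with the other components of $V_t$.

**Assumption 4 (Feedback).** No column of $A(z)-I$ is zero, and no set of plain series forms a cycle under the successor map. A plain series that is its own successor counts as a cycle.

*Remark.* For $n=1$, this excludes only white noise and the models $Y_t=\pi Y_{t-j}+V_t$.

**Proposition 4.** *Under Assumptions 1, 2 and 4, $\operatorname{gap}_\ell(g^{lin})=0$ for all $\ell$ if the data are Gaussian. Otherwise, $\liminf_\ell\operatorname{gap}_\ell(g^{lin})>0$.*

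*Proof.* See Appendix B. ∎

Draw an arrow from $i$ to $l$ when some $A_j$ with $j\ge1$ has a non-zero $(l,i)$ entry. Call the system irreducible if a path of positive length leads from every series to every series. For these systems, Assumption 4 cannot be weakened.

**Proposition 5.** *If an irreducible system satisfies Assumption 1 and violates Assumption 4, then a non-Gaussian process with the same autocovariances satisfies Assumption 1 and has $\operatorname{gap}_\ell(g^{lin})=0$ for all $\ell$.*

*Proof.* Irreducibility excludes zero columns, so there is a cycle of plain series. No arrow leaves this cycle, so it contains every series. Hence $\Sigma$ is diagonal and each equation has the form $Y_{l,t}=\pi Y_{i,t-j}+V_{l,t}$.

Take non-Gaussian i.i.d. innovations with independent components and covariance $\Sigma$. The entries then split into independent first-order autoregressive chains. The conditional mean of an entry is a multiple of the latest retained entry in its chain, or zero if there is none. ∎

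## 3. Examples

### 3.1. Moving averages

Assumption 3 is generic for every $q\ge0$ and $r\ge1$. Its failure for a given $i$ and $J$ is the vanishing of a family of minors that are polynomials in the coefficients. One example therefore shows that it fails only on a null set.

Take a VMA(1) in which the eigenvalues of $\Xi_1$ are the reciprocals of the first $n$ primes. Choose the eigenvectors so that the first unit vector $e_1$ has no zero coordinate in the eigenbasis. A non-zero cubic form evaluated at $a_{1j}=(-\Xi_1)^je_1$ is a non-trivial combination of geometric sequences with distinct non-zero ratios. It cannot vanish for all large $j$.

The simplest application is $Y_t=V_t+\theta V_{t-1}$, with $0<|\theta|<1$ and Student $t$ innovations. The forecast from the complete past depends on $\theta$ alone. The artificial jackknife also identifies the degrees of freedom and the scale.

Some regularity is necessary. Let $\theta=1/4$ and let $V_t$ be symmetric on $\{-1,0,1\}$. Then $Y_{t-1}$ reveals $V_{t-1}$. The optimal forecast is $\theta V_{t-1}$ when $Y_{t-1}$ is retained and zero otherwise, whatever the probability that $V_t=0$.

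### 3.2. Autoregressions

The bivariate VAR(1) simulated by Pellegrino (2020) has four non-zero coefficients, so Assumption 4 holds. Replace its Gaussian shocks with martingale differences that make the process non-Gaussian while preserving Assumption 1. If only whole periods are deleted, as in the block jackknife, the optimal forecast remains linear. Once individual entries are deleted, Proposition 4 shows that linear forecasts are strictly suboptimal.

This can reverse a ranking. Add a small constant bias $b\neq0$ to the optimal candidate. Its gap is $(1-\delta)\|b\|_w^2$, so for all long windows the artificial jackknife prefers it to $g^{lin}$. With complete data and a long window, the biased forecast is the worse of the two.

## 4. Concluding comments

Artificial deletion changes what squared forecast errors measure. In generic models with a moving average part, the criterion identifies the entire innovation density, so it can tune distributional hyperparameters from point forecasts. For the same reason, it can penalise a correct linear forecast when the shocks are not Gaussian.

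Three limitations remain. The proofs give no useful numerical bound on the gap, which may be small. Proposition 2 does not cover finite autoregressions, where Proposition 4 separates only Gaussian from non-Gaussian laws. Finally, Assumption 4 is shown to be sharp only for irreducible systems.

## Appendix A. Proof of Proposition 2

In the exceptional cases the two models have the same conditional means, so the gap is zero. It remains to prove the converse.

Pad both models with zero coefficients so that $q=r=p\ge1$. A tilde marks objects of the second model. The constants $C<\infty$ and $\varrho\in(0,1)$ may change between lines. Define the state
$$\xi_t=(Y_{t-1},\ldots,Y_{t-p},V_{t-1},\ldots,V_{t-p}).$$
Given $\xi_s$, the density of $Y_s,\ldots,Y_t$ is $\prod_{j=s}^t\varphi(V_j)$, with innovations computed recursively from (2).

Put $\bar\varphi(v)=(1+|v|)\varphi(v)\le C(1+|v|)^{-n-1}$. Its integral over any subset of coordinates is bounded uniformly in the other coordinates.

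### A.1. Reduction to one deleted entry

Call $(\zeta_j)_{j\ge0}$ a *transient* if $\zeta_j+\Xi_1\zeta_{j-1}+\dots+\Xi_p\zeta_{j-p}=0$ for $j>p$. Examples are $(a_{ij}u)_j$ for real $u$, and the innovations computed along a run of zero observations. Forward shifts of transients are transients. Invertibility gives
$$|\zeta_{j+h}|\le C\varrho^h\max(|\zeta_j|,\ldots,|\zeta_{j+p}|).\tag{3}$$

**Lemma 1.** *For each $x^*\in\mathbb R^n$, the products $\prod_{j<m}\varphi(x^*+\zeta_j)/\varphi(x^*)$ are bounded uniformly over $m$ and all transients.*

*Proof.* Each factor is at most some $B\ge1$. Choose $R$ so that a factor is at most $B^{-p}$ when $|\zeta_j|>R$. Cut the indices into blocks of length $p+1$.

A complete block containing such a term has product at most one. From the first complete block without one, (3) bounds the terms by $CR\varrho^h$. The remaining product is then bounded, because $\log\varphi$ is locally Lipschitz. If there is no such block, the incomplete final block contributes at most $B^p$. ∎

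The next lemma controls a possibly misspecified filter. Counting informative blocks is a standard device in filter stability (Douc et al., 2009).

**Lemma 2.** *For any regular model, let $\mu_\ell$ be its conditional law of $\xi_0$ given the retained entries in $\mathscr W_\ell$. Evaluate it at the true data and an independent random pattern on the whole past. Then $\sup_\ell\int|\xi|\,d\mu_\ell<\infty$ almost surely.*

*Proof.* Let $K_m=\sum_{t=-m}^{-1}(1+|Y_t|^2)$. Let $L_m(\xi)$ be the model's likelihood of the retained entries in $[-m,0)$, given $\xi_{-m}=\xi$. When the deleted entries lie in $[0,1]$, invertibility gives $\sum_t|V_t|^2\le C(|\xi|^2+K_m)$. Hence
$$L_m(\xi)\ge\exp(-C|\xi|^2-CK_m).\tag{4}$$
Causality gives
$$|\xi_0|\le C(1+|\xi_{-m}|)\prod_{t=-m}^{-1}(1+|V_t|).\tag{5}$$

Cut the negative dates into blocks of length $p$. Call a block *good* if it is fully retained and $|Y_t|\le1$ throughout. Call a good block *calm* if the model's innovations also satisfy $|V_t|\le R$ throughout, where $R\ge1$. Let $N_m$ count the good blocks inside $[-m,0)$.

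Consider the event that the latest calm block in the window ends at date $-m-1$. On this event, $|\xi_{-m}|\le CR$. Moreover, each of the $N_m$ later good blocks contains a fully retained date with $\bar\varphi(V_t)\le C/R$. There are at most $p^{N_m}$ choices for these dates.

Use (5) and integrate out the deleted entries from the last date backwards. Given $\xi_{-m}$, the integral of $|\xi_0|\prod_t\varphi(V_t)$ over the event is at most $C^{m+1}(1+|\xi_{-m}|)R^{-N_m}$. Dividing by (4), the event contributes at most
$$C_R\,e^{CK_m}R^{-N_m}\tag{6}$$
to $\int|\xi|\,d\mu_\ell$, where only $C_R$ depends on $R$.

The event that the window has no calm block obeys (6) with $m=\ell$. To see this, integrate the numerator bound and (4) against the model's stationary law of $\xi_{-\ell}$.

By the ergodic theorem, $K_m/m$ tends to a finite constant and $N_m/m$ to a positive one. For large $R$, the bounds (6) are therefore almost surely summable in $m$. ∎

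A *configuration* consists of values $y_0,\ldots,y_{\tau-1}$ with either no entry or the single entry $(i,0)$ deleted. Let $F(y)$ be the model's conditional mean of $Y_\tau$ given the configuration and $\xi_0=0$.

**Lemma 3.** *If $F(y)\ne\tilde F(y)$ for some configuration, then $\liminf_\ell\operatorname{gap}_\ell(\tilde g)>0$.*

*Proof.* Put $|F(y)-\tilde F(y)|=5\epsilon$. By Lemma 2, there is an $M$ such that, with probability at least $1/2$, both filters have first absolute moment at most $M$ for all windows. By stationarity, the same $M$ works at any given date.

Prepend $k\ge p$ fully retained periods to the configuration. Given a law $\mu$ for $\xi_{-k}$ and data $z$ on this pattern, the forecast is
$$\int P_k(\xi,z)\,d\mu\Big/\int Q_k(\xi,z)\,d\mu .$$
Here $Q_k>0$ is the likelihood, and $P_k$ is the same expression weighted by the complete-data forecast.

For bounded $z$, equation (2) bounds the deleted value and the complete-data forecast by $C\prod_{t=-k}^{\tau-1}(1+|V_t|)$. The bound on $\bar\varphi$ then shows that $P_k$ and $Q_k$ are jointly continuous, and bounded uniformly in $\xi$.

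Now let the prepended data be zero, with $k\ge2p$, and let $\int|\xi|\,d\mu\le M$. Divide the likelihood of the first $k-p$ zeros by $\varphi(0)^{k-p}$. Uniformly in $k$, this ratio is bounded above by Lemma 1. By (3), it is bounded below on $\{|\xi|\le2M\}$, a set of $\mu$-mass at least $1/2$. Also $|\xi_{-p}|\le C\varrho^k|\xi_{-k}|$.

The conditional law of $\xi_{-p}$ therefore has first absolute moment $O(\varrho^k)$. Hence the forecast converges to $F(y)$ as $k\to\infty$, uniformly over these $\mu$. The same holds for the second model.

Fix $k$ so that both forecasts are within $\epsilon$ of their limits. The laws $\mu$ form a tight family. There is thus a neighbourhood $U$ of the padded configuration on which, for all such laws, both forecasts stay within $2\epsilon$ of their limits and $\int Q_k\,d\mu$ is bounded below.

For the true model, this integral is the conditional density of the recent retained data given the earlier retained data. Consider the joint event that both filters at date $-k$ obey the bound $M$, the recent pattern is the prescribed one, and the recent data lie in $U$. Its probability is bounded below uniformly in $\ell\ge k+\tau$. On it, the two forecasts differ by at least $\epsilon$. Now apply (1). ∎

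Assume from now on that $\liminf_\ell\operatorname{gap}_\ell(\tilde g)=0$, so that $F=\tilde F$. With nothing deleted, $F(y)=-\sum_{j=1}^\tau A_jy_{\tau-j}$. Hence $\tilde A=A$.

Take $i$ from Assumption 3 and write $a_j=a_{ij}$. If entry $(i,0)$ is deleted and has value $u$, the innovations are $x_j+a_ju$, where $x$ is determined by the retained data. The forecast is a known linear term minus $a_\tau$ times the conditional mean of $u$.

Any integer $m\ge1$ has a smallest $\tau\ge m$ with $a_\tau\ne0$, and factors with $a_j=0$ cancel. Therefore
$$\frac{\int u\prod_{j<m}\varphi(x_j+a_ju)\,du}{\int\prod_{j<m}\varphi(x_j+a_ju)\,du}
=\frac{\int u\prod_{j<m}\tilde\varphi(x_j+a_ju)\,du}{\int\prod_{j<m}\tilde\varphi(x_j+a_ju)\,du}.\tag{7}$$
The retained data generate every $x$ for which the $i$-th coordinate of $x_0$ is zero. Translating $u$ extends (7) to all $x$.

### A.2. Recovering the density

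Choose $x^*$ at which the Hessian $H$ of $\log\varphi$ is negative definite. Such a point exists because, on a large ball, $\log\varphi(v)+\eta|v|^2$ has an interior maximum for small $\eta>0$. Let $\tilde H$ be the Hessian of $\log\tilde\varphi$ at the same point.

Let $\mathscr X$ contain the sequences that equal $x^*$ from some index onwards. Write $x[j,y]$ for $x$ with its $j$-th term replaced by $y$. For $x\in\mathscr X$, set
$$\omega_{x,m}(u)=\prod_{j<m}\frac{\varphi(x_j+a_ju)}{\varphi(x_j)},\qquad \omega_x=\lim_{m\to\infty}\omega_{x,m}.$$
Since $|a_j|\le C\varrho^j$, the limit is positive and smooth, and its logarithm can be differentiated termwise.

For every $N$, the functions $\omega_x$, $\omega_{x,m}$ and $\omega_{x[j,y]}$ are bounded by $C_N(1+|u|)^{-N}$, uniformly over large $m$ and $j$. Indeed, $N$ initial factors with $a_j\ne0$ give this decay, and Lemma 1 bounds the remaining stretches of factors.

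Let $\kappa_k(x)$ be the $k$-th cumulant of the density proportional to $\omega_x$. Equation (7) and dominated convergence give $\kappa_1=\tilde\kappa_1$ on $\mathscr X$.

The first-order part of the next lemma is the familiar score correction of non-Gaussian filtering (Masreliez, 1975).

**Lemma 4.** *Let $\omega$ and $\omega_m$ be positive functions with the uniform decay above. Let $\epsilon_m\to0$, $\alpha_m=O(\epsilon_m)$ and $\beta_m=O(\epsilon_m^2)$. Suppose that*
$$\log(\omega_m/\omega)(u)=\alpha_mu+\tfrac12\beta_mu^2+O(|\epsilon_mu|^3)\quad\text{for }|\epsilon_mu|\le1 .$$
*Then the cumulants of the normalised densities satisfy*
$$\kappa_k(\omega_m)=\kappa_k+\alpha_m\kappa_{k+1}+O(\epsilon_m^2),\tag{8}$$
$$\kappa_1(\omega_m)=\kappa_1+\alpha_m\kappa_2+\tfrac12\alpha_m^2\kappa_3+\tfrac12\beta_m(\kappa_3+2\kappa_1\kappa_2)+O(\epsilon_m^3),\tag{9}$$
*where $\kappa_k=\kappa_k(\omega)$.*

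*Proof.* The region $|\epsilon_mu|>1$ contributes $O(\epsilon_m^N)$ to each moment, for every $N$. Elsewhere,
$$\omega_m/\omega=1+\alpha_mu+\tfrac12(\alpha_m^2+\beta_m)u^2+O(|\epsilon_mu|^3).$$
To first order, the formal cumulant series $K(s)$ thus changes by $\alpha_m(K'(s)-K'(0))$, which gives (8). For (9), expand the ratio defining the mean and use $\operatorname{cov}(u,u^2)=\kappa_3+2\kappa_1\kappa_2$. ∎

**Step 1: one constant links the two models.** Take a subsequence with $a_j\ne0$ and $a_j/|a_j|\to e$. Put
$$s(y)=e'\big[\nabla\log\varphi(y)-\nabla\log\varphi(x^*)\big].$$
This function is not identically zero, because $\log\varphi$ is not affine on any line. By (8), along the subsequence,
$$\frac{\kappa_k(x[j,y])-\kappa_k(x)}{|a_j|}\longrightarrow s(y)\,\kappa_{k+1}(x),\tag{10}$$
and likewise with tildes.

For $k=1$, this gives $s(y)\kappa_2(x)=\tilde s(y)\tilde\kappa_2(x)$. Hence $c=\kappa_2/\tilde\kappa_2$ is a positive constant on $\mathscr X$, and $\tilde s=cs$. Induction with (10) yields
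$$\kappa_k=c^{k-1}\tilde\kappa_k\quad\text{on }\mathscr X,\text{ for all }k\ge1.\tag{11}$$
The constant $c$ does not depend on the subsequence. Differentiating $\tilde s=cs$ gives $e'\tilde He=c\,e'He$ for every limiting direction $e$. Consequently,
$$a_j'\tilde Ha_j=c\,a_j'Ha_j+o(|a_j|^2).\tag{12}$$

**Step 2: if $c\ne1$, both densities are Gaussian.** Apply Lemma 4 to $\omega_{x,m}$ and $\omega_x$, with
$$\epsilon_m=\sum_{j\ge m}|a_j|,\qquad \alpha_m=-\sum_{j\ge m}a_j'\nabla\log\varphi(x^*),\qquad \beta_m=-\sum_{j\ge m}a_j'Ha_j .$$
These numbers do not depend on $x$. Since $0<\epsilon_m\le C\varrho^m$, the ratio $\epsilon_{m+1}/\epsilon_m$ stays away from one along a subsequence. Along it, $|a_m|\ge\epsilon_m/C$, and thus $\beta_m\ge\epsilon_m^2/C$.

By (7), the expansions (9) for the two models agree. Their first-order terms give $\tilde\alpha_m=c\alpha_m+O(\epsilon_m^2)$, while (12) gives $\tilde\beta_m=c\beta_m+o(\epsilon_m^2)$. Substituting (11) leaves
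$$(\alpha_m-\tilde\alpha_m/c)\,\kappa_2(x)+\tfrac12\beta_m(1-1/c)\,\kappa_3(x)=o(\epsilon_m^2).$$
Divide by $\beta_m\kappa_2(x)$ and pass to the limit. This shows that $\kappa_3=\vartheta\kappa_2$ for a constant $\vartheta$ independent of $x$. By (10) and induction, $\kappa_{k+1}=\vartheta\kappa_k$ for all $k\ge2$.

If $\vartheta\ne0$, these are the cumulants of a shifted and rescaled Poisson law. That law is determined by its moments and has no density, which is a contradiction. Hence $\vartheta=0$. It follows that $\log\omega_x$ is quadratic in $u$ and, by (11), that $\log\tilde\omega_x=c\log\omega_x$.

Differentiate $\log\omega_x$ three times at $u=0$, and vary $x_j$ alone. For every $y$, the cubic form $\nabla^3\log\varphi(y)-\nabla^3\log\varphi(x^*)$ vanishes at every $a_j$. By Assumption 3, it is zero. Thus $\log\varphi$ is a polynomial of degree at most three. It is bounded above, so its cubic part vanishes and $\varphi$ is Gaussian.

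Next, differentiate $\log\tilde\omega_x=c\log\omega_x$ once at zero, and vary $x_j$. This shows that $a_j'\nabla(\log\tilde\varphi-c\log\varphi)$ is constant for each $j$. The $a_j$ span $\mathbb R^n$, by Assumption 3 applied to cubes of linear forms. Hence $\tilde\varphi$ is Gaussian with covariance $\Sigma/c$.

**Step 3: if $c=1$, the densities coincide.** By (11), the two conditional laws have the same moments. With heavy tails they need not be determined by their moments, so a further argument is required.

Put $\chi=\log(\tilde\varphi/\varphi)$. Let $\mathscr U$ be the subspace of vectors $e$ for which $e'\nabla\chi$ is constant. Suppose that $\mathscr U\ne\mathbb R^n$, and let $a_j^\perp$ be the projection of $a_j$ on $\mathscr U^\perp$.

By Assumption 3, infinitely many $a_j^\perp$ are non-zero. Their generating function is rational and not polynomial, so its radius of convergence is finite. Along a subsequence, therefore, $|a_j^\perp|\ge\varrho_1^{\,j}$ for some $\varrho_1>0$, and $a_j^\perp/|a_j^\perp|\to e\in\mathscr U^\perp$. Choose $N$ such that $|a_j|^N=o(|a_j^\perp|)$ along this subsequence.

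Fix $y$ and take $x=(x^*,x^*,\ldots)$. Let $\nu$ and $\tilde\nu$ be the laws with densities proportional to $\omega_x$ and $\tilde\omega_x$. Put $h_j=\omega_{x[j,y]}/\omega_x$ and $\bar u_j=\kappa_1(x[j,y])$. Since $\kappa_1=\tilde\kappa_1$,
$$\int(u-\bar u_j)\,h_j\,d\nu=0=\int(u-\bar u_j)\,\tilde h_j\,d\tilde\nu .$$
Restricting these integrals to $I_j=\{u:|a_j||u|\le1\}$ changes them by $O(|a_j|^N)$. On $I_j$, Taylor's theorem writes $h_j$ as a polynomial of degree below $N$ with bounded coefficients, plus $O(|a_ju|^N)$. The moments of $\nu$ and $\tilde\nu$ agree, so replacing $\nu$ by $\tilde\nu$ also costs $O(|a_j|^N)$. Thus
$$\int_{I_j}(u-\bar u_j)(\tilde h_j-h_j)\,d\tilde\nu=O(|a_j|^N).\tag{13}$$

Now
$$\log(\tilde h_j/h_j)=\chi(y+a_ju)-\chi(y)-\chi(x^*+a_ju)+\chi(x^*).$$
The component of $a_j$ in $\mathscr U$ cancels from this expression. Hence, on $I_j$,
$$\tilde h_j/h_j=1+u\,(a_j^\perp)'\big[\nabla\chi(y)-\nabla\chi(x^*)\big]+O(|a_j^\perp|^2u^2).$$
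Insert this in (13) and divide by $|a_j^\perp|$. Since $\int_{I_j}(u-\bar u_j)u\,h_j\,d\tilde\nu\to\tilde\kappa_2(x)>0$, the limit gives $e'[\nabla\chi(y)-\nabla\chi(x^*)]=0$.

As $y$ is arbitrary, $e\in\mathscr U$, which is a contradiction. Therefore $\tilde\varphi(v)\propto e^{\lambda'v}\varphi(v)$ for some $\lambda$. Both densities have zero mean, so $\int\lambda'v\,(e^{\lambda'v}-1)\varphi(v)\,dv=0$. The integrand is positive whenever $\lambda'v\neq0$, and hence $\lambda=0$. ∎

## Appendix B. Proof of Proposition 4

Gaussian conditional means are linear, which gives the first claim. For the second, assume that $\liminf_\ell\operatorname{gap}_\ell(g^{lin})=0$.

### B.1. Moment conditions

First note the following property.

**(L)** *If finitely many entries are deleted from the infinite past, the optimal forecast is linear.*

To prove it, let $S_\infty$ be such a pattern. Let $E(S)$ and $E^*(S)$ be the weighted mean squared errors of the linear and optimal forecasts. Suppose that $E(S_\infty)>E^*(S_\infty)$. By martingale convergence, $E(S_\infty)>E^*(S_\infty\cap\mathscr W_k)$ for some window $\mathscr W_k$ containing all the deletions. Every pattern $S$ that agrees with $S_\infty$ on $\mathscr W_k$ then satisfies
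$$E(S)-E^*(S)\ge E(S_\infty)-E^*(S_\infty\cap\mathscr W_k)>0.$$
The probability of these patterns does not depend on $\ell\ge k$, which contradicts the assumption.

With no deletions, (L) makes $\varepsilon_t=\Sigma^{-1/2}V_t$ a martingale difference for $\mathscr F_t=\sigma(Y_s:s\le t)$.

Put $b_{ij}=\Sigma^{-1/2}a_{ij}$ and $u_i=b_{i0}$. The $u_i$ form a basis of $\mathbb R^n$. The *lags* of series $i$ are the integers $j\ge1$ with $b_{ij}\ne0$. Let $\Lambda_i$ contain zero and the two smallest lags, or zero and the only lag. A series is plain exactly when it has a single lag $j$ and $b_{ij}$ is parallel or orthogonal to each $u_l$.

The next proof uses dual variables, as in Kasahara, Pourahmadi and Inoue (2007).

**Lemma 5.** *Fix $i$ and vectors $(\theta_j)_{j\in\Lambda_i}$ with $\sum_{j\in\Lambda_i}b_{ij}'\theta_j=0$. There are finitely many further vectors $\theta_j$, indexed by $j>\max\Lambda_i$ and linear in the given ones, such that*
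$$Z=\sum_{j\in\Lambda_i}b_{ij}'\varepsilon_j\quad\text{and}\quad W=\sum_j\theta_j'\varepsilon_j$$
*satisfy $\mathbb E[Z\mid\mathscr F_{-1},W]=0$.*

*Proof.* For $t\ge0$, let $\mathring Y_t=\sum_{j=0}^t\Psi_jV_{t-j}$. This is $Y_t$ minus its linear projection on the data before date zero. For a horizon $\tau$, the entries $\mathring Y_{l,t}$ with $0\le t<\tau$ form a basis of the span of $\varepsilon_0,\ldots,\varepsilon_{\tau-1}$. The dual basis is
$$Z_{(l,t)}=\sum_{j=0}^{\tau-1-t}b_{lj}'\varepsilon_{t+j}.$$

*Choice of the deleted entries.* These are $s_k=(i_k,\sigma_k)$ for $0\le k\le m$, starting from $s_0=(i,0)$. If $i$ has at least three lags, take $m=0$ and let $\tau$ be its third smallest lag.

Otherwise, proceed recursively. Let $j_k$ be the largest lag of $i_k$. Put $v_k=b_{i_kj_k}$ and $\sigma_{k+1}=\sigma_k+j_k$. Choose $i_{k+1}$ with $u_{i_{k+1}}'v_k\ne0$, taking $u_{i_{k+1}}$ not parallel to $v_k$ whenever possible. Stop at the first $m$ for which one of the following holds.

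- (a) $m\ge1$ and $i_m$ has at least two lags. Let $\tau-\sigma_m$ be its second smallest lag.
- (b) $m\ge2$, $i_m$ has one lag, and $u_{i_m}$ is not parallel to $v_{m-1}$. Let $\tau-\sigma_m$ be that lag.

If the recursion never stopped, each $i_k$ with $k\ge1$ would be plain with successor $i_{k+1}$. Assumption 4 excludes this.

In all cases, $Z_{s_0}=Z$. Among the deleted entries, only $s_m$ has a non-zero coefficient in the complete-data linear forecast of $Y_\tau$. The Gram matrix of $Z_{s_0},\ldots,Z_{s_m}$ is tridiagonal, with non-zero off-diagonal entries $v_k'u_{i_{k+1}}$.

*The conditional mean of $Z$.* Let $X$ be a bounded function of the retained entries before $\tau$, and put $\gamma_k=\mathbb E[Z_{s_k}X]$. Let $J_k$ be the Gram matrix of $Z_{s_k},\ldots,Z_{s_m}$.

When only $s_k,\ldots,s_m$ are deleted, their linear interpolation errors are $J_k^{-1}(Z_{s_k},\ldots,Z_{s_m})'$. The linear forecast error is $V_\tau$ plus a non-zero vector times the last of these errors. By (L), both the forecast error and $V_\tau$ are orthogonal to $X$. Hence the last coordinate of $J_k^{-1}(\gamma_k,\ldots,\gamma_m)'$ is zero.

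The corner entry of $J_k^{-1}$ is non-zero, since it is, up to sign, the product of the entries just above the diagonal divided by $\det J_k$. Downward induction gives $\gamma_m=\dots=\gamma_0=0$. Thus $Z$ has zero conditional mean given the retained entries.

*Construction of $W$.* It suffices to make $W$ orthogonal to every $Z_{s_k}$, since it is then a combination of retained entries of $\mathring Y$. Orthogonality to $Z_{s_0}$ is assumed. For $1\le k<m$, choose $\theta_{\sigma_{k+1}}$ so that $v_k'\theta_{\sigma_{k+1}}=-u_{i_k}'\theta_{\sigma_k}$.

In case (a), meet the last constraint with the vector dated $\sigma_m$ plus the smallest lag of $i_m$. In case (b), also impose $u_{i_m}'\theta_{\sigma_m}=0$. This is possible because $u_{i_m}$ and $v_{m-1}$ are not parallel. ∎

### B.2. A functional equation

In this subsection, functions depend on a parameter $M\ge1$. The sign $\approx$ means that the difference is bounded uniformly in $M$, on bounded sets of the other arguments. Write $\Delta_hG(x)=G(x+h)-G(x)$. The argument is an approximate form of the Darmois–Skitovich differencing method (Kagan, Linnik and Rao, 1973).

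**Lemma 6.** *Let $\Phi_t$, $t\ge0$, be continuously differentiable functions on $\mathbb R^n$ with $\nabla\Phi_t(0)=0$. Suppose that, for every $i$ and $t$,*
$$\sum_{j\in\Lambda_i}b_{ij}'\nabla\Phi_{t+j}(\theta_j)\approx0\quad\text{when}\quad\sum_{j\in\Lambda_i}b_{ij}'\theta_j=0.\tag{14}$$
*Put $G_{it}(x)=|u_i|^2\Phi_t(xu_i/|u_i|^2)$. Then $u_i'\nabla\Phi_t(\theta)\approx G_{it}'(u_i'\theta)$ and $\Delta_h^3G_{it}\approx0$.*

*Proof.* Fix $i$ and $t$. For $j\in\Lambda_i$, put $G_j(x)=|b_{ij}|^2\Phi_{t+j}(xb_{ij}/|b_{ij}|^2)$. Replacing one $\theta_j$ by its projection on $b_{ij}$ preserves the constraint in (14). Hence
$$b_{ij}'\nabla\Phi_{t+j}(\theta)\approx G_j'(b_{ij}'\theta),\qquad\sum_jG_j'(x_j)\approx0\ \text{ when }\sum_jx_j=0.\tag{15}$$
This proves the first claim.

If $\Lambda_i$ has three elements, (15) gives $G_0'(x+h)\approx G_0'(x)+G_0'(h)$. Thus $\Delta_h^2G_0'\approx0$, and integration proves the second claim.

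If $\Lambda_i=\{0,j\}$, then $G_0'(x)\approx-G_j'(-x)$, so it suffices to treat $G_j$. Write $v=b_{ij}$ and $\Phi=\Phi_{t+j}$.

Suppose first that $i$ is not plain. Then some $u_l$ is neither parallel nor orthogonal to $v$. Choose $z_1$ parallel to $v$, $z_2$ parallel to $u_l$ and $z_3$ orthogonal to $u_l$, each proportional to $h$ and with $v'z_k=h$. Integrating (15) shows that $\Delta_{z_1}\Phi(\theta)\approx|v|^{-2}\Delta_hG_j(v'\theta)$. The first claim for series $l$ shows that $\Delta_{z_2}\Phi(\theta)$ is, up to $\approx$, a function of $u_l'\theta$. Therefore
$$0\approx\Delta_{z_1}\Delta_{z_3}\Delta_{z_2}\Phi(\theta)\approx|v|^{-2}\Delta_h^3G_j(v'\theta).$$

If $i$ is plain with successor $l$, then $G_j$ is a rescaling of $G_{l,t+j}$. By Assumption 4, finitely many such reductions lead to a series that is not plain. ∎

### B.3. Gaussianity

**Step 1: the conditional covariance is constant.** Put $\Omega_t=\mathbb E[\varepsilon_t\varepsilon_t'\mid\mathscr F_{t-1}]$ and $\lambda_{i,t}=u_i'\Omega_tu_i/|u_i|^2$. Lemma 5 gives
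$$0=\mathbb E[ZW\mid\mathscr F_{-1}]=\sum_{j\in\Lambda_i}b_{ij}'\,\mathbb E[\Omega_j\mid\mathscr F_{-1}]\,\theta_j$$
whenever $\sum_jb_{ij}'\theta_j=0$. Hence $\mathbb E[\Omega_j\mid\mathscr F_{-1}]\,b_{ij}=\lambda_{i,0}b_{ij}$ for $j\in\Lambda_i$. By stationarity, the case $j=0$ gives $\Omega_tu_l=\lambda_{l,t}u_l$ for all $l$ and $t$.

For each $i$, choose a lag $j\in\Lambda_i$ and a series $l$ with $u_l'b_{ij}\ne0$. The last two identities give
$$\lambda_{i,0}=\mathbb E[\lambda_{l,j}\mid\mathscr F_{-1}].\tag{16}$$
Iterating the map $i\mapsto l$ leads to a cycle. On the cycle, $\lambda_{i,0}=\mathbb E[\lambda_{i,J}\mid\mathscr F_{-1}]$ for some $J\ge1$. The variables $\lambda_{i,0}$ and $\lambda_{i,J}$ have the same law. Strict conditional Jensen, applied to $\sqrt{1+x^2}$, shows that they are equal.

Ergodicity of the $J$-th power of the shift gives $\lambda_{i,0}=\mathbb E\lambda_{i,0}=1$. Equation (16) extends this to every series. Thus $\Omega_t=I$.

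**Step 2: all moments are finite.** Deriving integrability from conditional moments is a recurring idea in Bryc (1995). Here it follows from Lemma 6.

Suppose that $\mathbb E|\varepsilon_0|^\alpha<\infty$ for some $\alpha\ge2$, and put $\beta=\alpha+2/\alpha$. Then $\mathbb E[|\varepsilon_s||\varepsilon_t|^{\beta-1}]<\infty$ for $s\ne t$. For $s>t$, this follows from Step 1 and $\beta-1\le\alpha$. For $s<t$, use Step 1 and Hölder's inequality with
$$|\varepsilon_s||\varepsilon_t|^{\beta-1}=(|\varepsilon_s|^\alpha|\varepsilon_t|^2)^{1/\alpha}(|\varepsilon_t|^\alpha)^{1-1/\alpha}.$$

Let $\psi_M(x)=\operatorname{sgn}(x)\min(|x|,M)^{\beta-1}$ and $\rho_M(x)=\int_0^x\psi_M$. The Lipschitz constant of $\psi_M$ on $[-R,R]$ is at most $(\beta-1)R^{\beta-2}$. Isolating the largest of the finitely many $|\varepsilon_t|$ involved therefore gives, uniformly in $M$,
$$\Big|Z\psi_M(W)-\sum_{j\in\Lambda_i}b_{ij}'\varepsilon_j\,\psi_M(\theta_j'\varepsilon_j)\Big|\le C\sum_{s\ne t}|\varepsilon_s||\varepsilon_t|^{\beta-1}.$$
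Since $\mathbb E[Z\psi_M(W)]=0$, the functions $\Phi_t(\theta)=\mathbb E\rho_M(\theta'\varepsilon_0)$ satisfy (14).

These functions are even and vanish at zero, so $\Delta_h^3G_{i0}(-h)=G_{i0}(2h)-4G_{i0}(h)$. With $X=u_i'\varepsilon_0$, Lemma 6 yields
$$\mathbb E\rho_M(2X)-4\,\mathbb E\rho_M(X)=O(1).$$
Put $\eta(M)=M^{2-\beta}\,\mathbb E\rho_M(X)$. Since $\rho_{2M}(2x)=2^\beta\rho_M(x)$, the last display gives $\eta(M)-\eta(2M)=O(M^{2-\beta})$.

Also $M^{2-\beta}\rho_M(x)\le x^2$, so $\eta(M)\to0$ by dominated convergence. Summing over successive doublings gives $\eta(M)=O(M^{2-\beta})$. Thus $\mathbb E\rho_M(X)$ is bounded, and $\mathbb E|X|^\beta<\infty$.

This holds for every $i$. Iterating $\alpha\mapsto\alpha+2/\alpha$ from $\alpha=2$ gives moments of all orders.

**Step 3: all conditional moments are Gaussian.** Let $k\ge3$, and let $\mathcal N$ be a standard normal vector. Suppose that the conditional moments of $\varepsilon_t$ given $\mathscr F_{t-1}$ equal those of $\mathcal N$ at all orders below $k$. For $t\ge0$, put
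$$\Phi_t(\theta)=\mathbb E[(\theta'\varepsilon_t)^k\mid\mathscr F_{-1}]-\mathbb E[(\theta'\mathcal N)^k].$$
Shift $Z$ and $W$ forward by $t$, and expand $0=\mathbb E[ZW^{k-1}\mid\mathscr F_{-1}]$. By successive conditioning, each monomial involving at least two dates has its Gaussian value. The Gaussian value of the whole expression is zero, because $Z$ and $W$ are uncorrelated. What remains is $k^{-1}\sum_{j\in\Lambda_i}b_{ij}'\nabla\Phi_{t+j}(\theta_j)$.

Thus (14) holds with equality, almost surely. By continuity, a single null set serves for all the vectors $\theta_j$. Applying Lemma 6 to $M\Phi_t$ makes its conclusions exact as well.

The function $G_{i0}$ is a multiple of $x^k$ with zero third differences, so it vanishes. Hence $u_i'\nabla\Phi_0=0$ for all $i$, and $\Phi_0=0$. This completes the induction.

The normal law is determined by its moments. Therefore $\varepsilon_t$ is standard normal and independent of $\mathscr F_{t-1}$, and the Wold representation shows that $(Y_t)$ is Gaussian. ∎

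## References

Bryc, W. (1995). *The Normal Distribution: Characterizations with Applications*. Springer.

Bryc, W. (2001). Stationary random fields with linear regressions. *Annals of Probability*, 29.

Bryc, W. and Plucińska, A. (1985). A characterization of infinite Gaussian sequences by conditional moments. *Sankhyā A*, 47.

Cambanis, S. and Fakhre-Zakeri, I. (1996). Forward and reversed time prediction of autoregressive sequences. *Journal of Applied Probability*, 33.

Douc, R., Fort, G., Moulines, E. and Priouret, P. (2009). Forgetting the initial distribution for hidden Markov models. *Stochastic Processes and their Applications*, 119.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102.

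Hardin, C. D. (1982). On the linearity of regression. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61.

Kagan, A. M., Linnik, Y. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Kasahara, Y., Pourahmadi, M. and Inoue, A. (2007). Applications of a finite-dimensional duality principle to some prediction problems. arXiv:0708.3895.

Liu, B., Hsu, D., Ravikumar, P. and Risteski, A. (2022). Masked prediction tasks: a parameter identifiability view. arXiv:2202.09305.

Masreliez, C. J. (1975). Approximate non-Gaussian filtering with linear state and observation relations. *IEEE Transactions on Automatic Control*, 20.

Pellegrino, F. (2020). Selecting time-series hyperparameters with the artificial jackknife. arXiv:2002.04697.

Rosenblatt, M. (1995). Prediction and non-Gaussian autoregressive stationary sequences. *Annals of Applied Probability*, 5.

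Shepp, L. A., Slepian, D. and Wyner, A. D. (1980). On prediction of moving-average processes. *Bell System Technical Journal*, 59.

Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation*, 23.
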